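\documentclass[preprint,10pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{as}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\MSE{{\rm MSE}}
\def\Db{\overline{D}}
\def\psih{\widehat{\psi}}
\def\etah{\widehat{\eta}}
\def\muh{\widehat{\mu}}
\def\mut{\widetilde{\mu}}
\def\Hh{\widehat{H}}
\def\Mh{\widehat{M}}
\def\zh{\widehat{z}}
\def\ah{\widehat{a}}
\def\cH{\mathcal{H}}
\def\cE{\mathcal{E}}

\begin{document}
\begin{frontmatter}

\title{Small Area Prediction with an Unspecified Transformation:\\ Mean Squared Error Estimation with the Optimal Order of Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the transformed Fay-Herriot model, the mean squared error (MSE) of the empirical best predictor can be estimated with bias $o(m^{-1})$ from $m$ areas, provided that the transformation lies in a known parametric family. We remove this proviso. The transformation may be any continuous increasing function satisfying a weak growth condition. A rank-based predictor is shown to attain the MSE of the best predictor up to $m^{-1+o(1)}$, and a single bootstrap gives an MSE estimator that is second-order unbiased uniformly in the transformation. Finitely many iterations reduce the bias to $m^{-1-\Db/A+o(1)}$, where $\Db$ is the largest sampling variance and $A$ is the random effect variance. When the sampling variances take finitely many values, no estimator with polynomially bounded second moment improves this exponent uniformly.
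\end{abstract}

\end{frontmatter}

\section{Introduction}

A survey designed for a whole population usually leaves few observations in each subregion, and the direct estimates for subregions are then too noisy to publish. Small area estimation stabilizes them through a model linking the areas, and reports each prediction with an estimate of its mean squared error (MSE). See Rao and Molina (2015) for the general theory and Rao and Rao (2026) for recent work.

The standard area-level model is that of Fay and Herriot (1979). For skewed responses it is fitted after a transformation $h$:
\begin{equation}\label{FH}
h(y_j)=x_j^t\beta+v_j+\varepsilon_j,\qquad j=1,\ldots,m,
\end{equation}
with independent $v_j\sim N(0,A)$ and $\varepsilon_j\sim N(0,D_j)$, the $D_j$ being known. The target in area $i$ is $\mu_i=h^{-1}(x_i^t\beta+v_i)$. Slud and Maiti (2006) treated $h=\log$. Sugasawa and Kubokawa (2017) took the dual power transformation $h_\lambda(y)=(y^\lambda-y^{-\lambda})/(2\lambda)$ of Yang (2006) with unknown $\lambda$. Their Theorem 2.1 states that a parametric bootstrap estimator of the MSE is second-order unbiased, that is, has bias $o(m^{-1})$.

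Related results are numerous. Second-order unbiasedness goes back to Prasad and Rao (1990), and Butar and Lahiri (2003) obtained it by the bootstrap. For general parametric models, Hall and Maiti (2006) reached bias $O(m^{-2})$ by the double bootstrap, and Jiang and Torabi (2020) gave a simple Monte Carlo estimator. Parametric transformations in unit-level models were studied by Sugasawa and Kubokawa (2019) and Rojas-Perilla et al.\ (2020). Rivest et al.\ (2016) used a unit-level copula model in which the error distribution may be left unspecified. Outside small area estimation, regression with an unspecified transformation has been studied by Cuzick (1988), Cheng et al.\ (1995), Kowal and Wu (2023) and Hoff and Basu (2026), among others. We know of no second-order theory of MSE estimation for (\ref{FH}) with unspecified $h$.

Such a theory does not follow from the usual expansions. The parameter is infinite-dimensional, $h$ need not be differentiable, and the data say little about $h$ near the ends of the sample. We obtain the following results, where $\kappa=1+\Db/A$ and $\Db$ is the largest sampling variance.
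\begin{itemize}
\item A bootstrap estimator of the form used by Sugasawa and Kubokawa (2017) has bias at most $m^{-2+1/\kappa+o(1)}=o(m^{-1})$, uniformly over a nonparametric class of transformations. The class contains the dual power family for all $\lambda\ge0$, including the boundary point $\lambda=0$.
\item With $k\ge\kappa$ levels of resampling, the bias is at most $m^{-\kappa+o(1)}$.
\item The exponent $\kappa$ is optimal when the $D_j$ take finitely many values. In particular, the parametric order $O(m^{-2})$ is then unattainable if $A>\Db$.
\end{itemize}
The main additional requirement is that the $D_j$ vary between areas. Without it the MSE of the best predictor is not identifiable.

Iterated bootstrap correction is a known device; see Hall and Martin (1988) and Koltchinskii and Zhilova (2021). Jiao and Han (2020) showed that, for a binomial probability $p$, the behavior of a functional such as $p^\alpha$ near $p=0$ limits what iteration can achieve. An effect of this kind produces the exponent $\kappa$ here.

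Section \ref{sec:main} gives the predictor, the MSE estimator and the two theorems. Section \ref{sec:conc} discusses their scope. All proofs are in the Appendix.

\section{Semiparametric Transformed Fay-Herriot Model}\label{sec:main}

\subsection{Model setup and best predictor}

With $H=h^{-1}$, the model is
\begin{equation}\label{model}
y_j=H(z_j),\qquad z_j=\theta_j+\varepsilon_j,\qquad \theta_j=x_j^t\beta+v_j,\qquad \mu_i=H(\theta_i).
\end{equation}
The intercept is absorbed in $H$. The vector $\psi=(\beta^t,A)^t$ lies in a known compact convex set $\Psi$ on which $A>0$, and $\Psi_0$ denotes an arbitrary compact subset of the interior of $\Psi$. Fix a nondecreasing function $G\ge2$ with $\log G(t)=o(t^2)$ as $t\to\infty$, and let
$$
\cH=\{H:\mathbb{R}\to\mathbb{R}\ \text{continuous and strictly increasing},\ |H(t)|\le G(|t|)\}.
$$
The procedures below do not use $G$. Since $0<h_\lambda^{-1}(t)\le e^{|t|}$ for all $\lambda\ge0$, the choice $G(t)=Ce^t$ covers all dual power models with bounded intercept.

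Put $\gamma_i=A/(A+D_i)$ and $\sigma_i^2=\gamma_iD_i$. The distribution function of $\theta_i$ given $z_i=t$ is
$$
\Gamma(a,t;\psi)=\Phi\left(\frac{a-\gamma_it-(1-\gamma_i)x_i^t\beta}{\sigma_i}\right),
$$
and the best predictor is $\mut_i=\int H(a)\,\Gamma(da,z_i;\psi)$.

\subsection{Estimation of model parameters}

The ranks $R=(R_1,\ldots,R_m)$ of the $y_j$ are those of the $z_j$, so their law depends on $\psi$ alone. Let $p_{jln}(\psi)=\P_\psi(z_j<z_l<z_n)$. We take $\psih$ to be a minimizer over $\Psi$, selected by a fixed rule from the ranks, of
$$
S(\psi)=m^{-3}\sum_{j,l,n\ \text{distinct}}\{1(R_j<R_l<R_n)-p_{jln}(\psi)\}^2 .
$$
Cheng et al.\ (1995) used pairwise comparisons in a similar way. We need triples because pairs carry no information on $A$ when $\beta=0$.

We estimate $H$ by quantile matching, as in Cuzick (1988) and Kowal and Wu (2023). Let $y_{(1)}\le\cdots\le y_{(m)}$ be the order statistics, and set
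$$
F(a;\psi)=\frac1m\sum_{j=1}^m\Phi\left(\frac{a-x_j^t\beta}{\sqrt{A+D_j}}\right),\quad
\Hh(a)=y_{(\lceil mF(a;\psih)\rceil)},\quad
\zh_i=F^{-1}\left(\frac{R_i}{m+1};\psih\right).
$$
The empirical best predictor is
$$
\muh_i=\int\Hh(a)\,\Gamma(da,\zh_i;\psih).
$$
It is a weighted average of the order statistics, with weights depending only on $R$, and it involves no smoothing parameter.

\begin{as}\label{as}\mbox{}
\begin{enumerate}
\item The $x_j$ are bounded and $0<\underline{D}\le D_j\le\Db$, with bounds not depending on $m$.
\item The smallest eigenvalue of the sample covariance matrix of the $x_j$, and the sample variance of the $D_j$, are bounded away from zero.
\item For every $\delta>0$, $\liminf_m m^{-1}\#\{j:D_j>\Db-\delta\}>0$.
\end{enumerate}
\end{as}

After standardization, the conditions on $x_j$ amount to the usual leverage condition in a model with intercept. The conditions on $D_j$ hold, for example, if the areas form two or more groups of positive proportions with distinct sampling variances. Some variation in $D_j$ is necessary. If $D_j\equiv D$, then $(H,\beta,A)$ and $(H(\cdot/s),s\beta,s^2(A+D)-D)$ give the same law to the data for $s$ near $1$, but in general give different values to $\E[(\mut_i-\mu_i)^2]$.

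Call a quantity \emph{negligible} if it is $O(m^{-N})$ for every $N$.

\begin{lem}\label{lem:psi}
Under Assumption \ref{as}, uniformly in $\psi\in\Psi_0$, we have $|\psih-\psi|\le Cm^{-1/2}\log m$ outside an event of negligible probability, and $\E[\psih-\psi]=O(m^{-1}\log^2m)$.
\end{lem}

\subsection{Mean squared error of the empirical best predictor}

Write $\omega=(H,\psi)$. As $\mut_i$ is the conditional mean of $\mu_i$ given the data,
$$
\MSE_i=\E[(\muh_i-\mu_i)^2]=\E[(\mut_i-\mu_i)^2]+\E[(\muh_i-\mut_i)^2]\equiv g_{1i}(\omega)+g_{2i}(\omega).
$$
The second term is the cost of not knowing $H$ and $\psi$. It has nearly the parametric order.

\begin{lem}\label{lem:g2}
Under Assumption \ref{as}, $g_{2i}(\omega)\le m^{-1+o(1)}$ uniformly in $i$, $H\in\cH$ and $\psi\in\Psi_0$.
\end{lem}

In the bootstrap, $H$ is a step function and the $y_j$ have ties. We then take $R$ to be the ranks of the simulated $z_j$. With this convention, the formulas above define $(\Hh,\psih)$, $g_{1i}$ and $g_{2i}$ for step functions too.

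\medskip\noindent
{\bf Semiparametric bootstrap method for the MSE estimation}
\begin{enumerate}
\item Fix $k\ge1$ and put $\omega^{(0)}=(\Hh,\psih)$.
\item For $l=1,\ldots,k$, draw a sample from (\ref{model}) with parameter $\omega^{(l-1)}$, and let $\omega^{(l)}$ be the estimate computed from it.
\item With $\E^*$ denoting expectation over these draws, compute
\begin{equation}\label{est}
\Mh_{i,k}=\sum_{l=0}^k(-1)^l\binom{k+1}{l+1}\E^*[g_{1i}(\omega^{(l)})]
+\sum_{l=0}^{k-1}(-1)^l\binom{k}{l+1}\E^*[g_{2i}(\omega^{(l)})].
\end{equation}
\end{enumerate}
For $k=1$ this is the familiar form $2g_{1i}(\omega^{(0)})-\E^*[g_{1i}(\omega^{(1)})]+g_{2i}(\omega^{(0)})$. Replacing the expectations in (\ref{est}) by Monte Carlo averages does not change the bias.

\begin{thm}\label{thm:up}
Let Assumption \ref{as} hold, fix $k\ge1$ and $q\ge1$, and put
$$
\kappa=1+\Db/A,\qquad \kappa_k=\min\{\kappa,\ 1+k(1-1/\kappa)\}.
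$$
Then, uniformly in $i$, $H\in\cH$ and $\psi\in\Psi_0$,
$$
\big|\E[\Mh_{i,k}]-\MSE_i\big|\le m^{-\kappa_k+o(1)},\qquad
\big\{\E|\Mh_{i,k}-\MSE_i|^q\big\}^{1/q}\le m^{-1/2+o(1)}.
$$
In particular, $\Mh_{i,1}$ is second-order unbiased, since $\kappa_1=2-1/\kappa>1$. For $k\ge\kappa$ the bias is at most $m^{-\kappa+o(1)}$.
\end{thm}

For fixed $H$, the term $g_{1i}$ is bounded away from zero. The moment bound with large $q$ then shows that replacing $\Mh_{i,k}$ by its positive part changes the bias negligibly.

The next theorem shows that no other method improves the exponent $\kappa$, even if $\psi$ is known.

\begin{thm}\label{thm:low}
Let Assumption \ref{as} hold with all $D_j$ in a fixed finite set. Fix $\psi=(0^t,A)^t\in\Psi$ and $C_0>0$. Every estimator $\Mh=\Mh(y_1,\ldots,y_m)$ with $\sup_{H\in\cH}\E[\Mh^2]\le m^{C_0}$ satisfies
$$
\sup_{H\in\cH}\big|\E[\Mh]-\MSE_i\big|\ge m^{-\kappa-o(1)}.
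$$
\end{thm}

The order $m^{-\kappa}$ has a simple meaning. The largest $z_j$ is near $\{2(A+\Db)\log m\}^{1/2}$, and $\theta_i$ exceeds this level with probability $m^{-\kappa+o(1)}$. Thus the unavoidable bias comes from targets beyond the range of the data. For illustration, $A=1.5$ and $\Db=1$, as in the first simulation of Sugasawa and Kubokawa (2017), give $\kappa_1=7/5$ and $\kappa_2=\kappa=5/3$.

\section{Concluding Remarks}\label{sec:conc}

Second-order unbiased MSE estimation does not require a parametric family of transformations, or any smoothness of the transformation. What is lost without such a family is the possibility of a bias below $m^{-\kappa}$.

Several limits of the results should be noted. They concern the rank-based predictor, not the predictor computed by maximum likelihood within a parametric family. As in the parametric theory, $D_j$ is taken as known on the transformed scale. The lower bound is a worst case over $\cH$, proved at $\beta=0$ for finitely many sampling variances. We do not claim it for a continuum of sampling variances or for smooth subclasses of $\cH$, and we do not claim that $\kappa_k$ is the exact exponent when $k<\kappa$. The results are asymptotic, and we have not studied performance for moderate $m$.

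\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\bigskip
\begin{center}{\bf Appendix}\end{center}

Throughout, $m$ is large, $c$ and $C$ are positive constants, and $L$ denotes a factor of the form $C(\log m)^C$. All three may change from line to line and may depend on the order of a derivative or of an approximation. We write $u\lesssim v$ if $u\le C_\epsilon m^\epsilon v$ for every $\epsilon>0$. In A1--A5 all bounds are uniform in $i$ and $\psi\in\Psi_0$. Since $\Psi_0$ is arbitrary, they also hold on a slightly larger compact set.

\bigskip\noindent
{\bf A1. Proof of Lemma \ref{lem:psi}.}
Let $d(\psi',\psi)^2=m^{-3}\sum\{p_{jln}(\psi')-p_{jln}(\psi)\}^2$. We first show that
\begin{equation}\label{id}
d(\psi',\psi)\ge c|\psi'-\psi|,\qquad \psi,\psi'\in\Psi .
\end{equation}
The probability $p_{jln}$ is a smooth function $p(e_j,e_l,e_n;\psi)$ of $\psi$ and the design points $e_j=(x_j,D_j)$. Suppose (\ref{id}) fails. Along a subsequence, the empirical law of the $e_j$ converges weakly to a law $Q$, the two parameters converge, and so does the direction of their difference. The difference quotients of $p$ converge uniformly, and triples with a repeated index contribute $O(1/m)$ to their mean square. Hence, on $({\rm supp}\,Q)^3$, either $p$ is the same at two distinct parameters, or a directional derivative of $p$ vanishes at one parameter.

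Take $e,e'\in{\rm supp}\,Q$, and let $Z,Z',Z''$ be independent with design points $e,e',e'$. Sums of values of $p$ give $\P(Z>Z')=\Phi(u)$ and $\P(Z>Z',Z>Z'')=\Phi_2(u,u;r)$. Here $\Phi_2$ is the standard bivariate normal distribution function with correlation $r$, and
$$
u=\frac{(x-x')^t\beta}{\sqrt{2A+D+D'}},\qquad r=\frac{A+D}{2A+D+D'} .
$$
Since $\partial\Phi_2/\partial r>0$, the map from $(u,r)$ to these two probabilities is injective with nonsingular Jacobian. By Assumption \ref{as}, we can choose $D\ne D'$, and then $\partial r/\partial A$ is nonzero and of constant sign. So $A$ is determined, both globally and to first order. The differences $x-x'$ span the covariate space, so the same holds for $\beta$. This contradiction proves (\ref{id}). Letting $\psi'\to\psi$ gives $W(\psi)=2m^{-3}\sum\nabla p_{jln}\nabla p_{jln}^t\ge cI$ for interior $\psi$.

Let $\psi$ be the true value and $Y(\psi')=m^{-3}\sum\{1(z_j<z_l<z_n)-p_{jln}(\psi)\}p_{jln}(\psi')$. Then
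$$
S(\psi')-S(\psi)=d(\psi',\psi)^2-2\{Y(\psi')-Y(\psi)\}.
$$
Each derivative of $Y$ has mean zero and changes by $O(1/m)$ when one $z_j$ is changed. By the bounded differences inequality and a grid of mesh $1/m$,
\begin{equation}\label{Y}
\sup_\Psi(|\nabla Y|+|\nabla^2Y|)\le Cm^{-1/2}\log m
\end{equation}
outside an event of negligible probability. From $S(\psih)\le S(\psi)$ and (\ref{id}) we get $|\psih-\psi|\le Cm^{-1/2}\log m$. Then $\nabla S(\psih)=0$ gives $\psih-\psi=2W(\psi)^{-1}\nabla Y(\psi)+O(m^{-1}\log^2m)$. Taking expectations completes the proof.

\bigskip\noindent
{\bf A2. Reduction to a finite-dimensional problem.}
Let $F_m$ be the empirical distribution function of the $z_j$. For $a\in[-\infty,\infty]$ put $\ah=F^{-1}(F_m(a);\psih)$. For $\eta=(a,b,\psi)$ with $a\le b$, put $\etah=(\ah,\widehat b,\psih)$, and define operators on bounded functions of $\eta$ by
$$
Tf(\eta)=\E_\psi[f(\etah)],\qquad B=T-I .
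$$
With $\Delta(a)=\Gamma(\ah,\zh_i;\psih)-\Gamma(a,z_i;\psi)$, define the kernels
$$
K_1(\eta)=\E_\psi[\Gamma(a,z_i;\psi)\{1-\Gamma(b,z_i;\psi)\}],\qquad K_2(\eta)=\E_\psi[\Delta(a)\Delta(b)].
$$
They are bounded by $1$, and none of these objects depends on $H$.

For nondecreasing left-continuous $H$, let $h(u)=\sup\{t:H(t)\le u\}$, so that $H(t)\le u$ if and only if $t\le h(u)$. The corresponding inverse of $\Hh$ at $u$ is $\ah$ with $a=h(u)$. Therefore $\mut_i-\muh_i=\int\Delta(h(u))du$. This identity, and Hoeffding's covariance identity applied to ${\rm Var}(\mu_i\mid z_i)$, give
\begin{equation}\label{rep}
g_{ni}(\omega)=2\iint_{u<v}K_n(h(u),h(v),\psi)\,du\,dv,\qquad n=1,2 .
\end{equation}
Sampling, refitting and taking the expectation replaces the kernel $K$ in such an integral by $TK$. Since $\sum_{n=0}^k(-B)^n=\sum_{l=0}^k(-1)^l\binom{k+1}{l+1}T^l$, we have
\begin{equation}\label{rep2}
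\Mh_{i,k}=2\iint_{u<v}\bar K(\etah)\,du\,dv,\qquad \bar K=\sum_{n=0}^k(-B)^nK_1+\sum_{n=0}^{k-1}(-B)^nK_2,
\end{equation}
where $\eta=(h(u),h(v),\psi)$. The bias is the integral (\ref{rep}) with kernel
\begin{equation}\label{bias}
T\bar K-K_1-K_2=-(-B)^{k+1}K_1-(-B)^kK_2 .
\end{equation}

Let $w(a)=w(a;\psi)=\min\{F(a;\psi),1-F(a;\psi)\}$ and $w(\eta)=\min\{w(a),w(b)\}$. Clearly $ce^{-Ca^2}\le w(a)\le Ce^{-ca^2}$. Both kernels vanish when $a$ or $b$ is infinite, and an infinite coordinate is unchanged by $\eta\mapsto\etah$. Moreover, $\etah$ is finite with probability at most $mw(\eta)$, and $\E|\Delta(a)|\le mw(a)+Ce^{-ca^2}$. With $r=\max(|a|,|b|)$, it follows that
\begin{equation}\label{far}
|T^lK_n(\eta)|\le Cme^{-cr^2},\qquad l\ge0 .
\end{equation}
For $H\in\cH$, the set $\{(u,v):|h(u)|,|h(v)|\le r\}$ has area at most $4G(r)^2$. Thus all uses of Fubini's theorem above are justified. Given $N$, the region $r>C\sqrt{\log m}$ contributes $O(m^{-N})$ if $C$ is large, and the remaining region has area $\lesssim1$. Hence \emph{a uniform bound on a fixed linear combination of the $T^lK_n$ passes to its integral, up to a factor $m^{o(1)}$ and a term $O(m^{-N})$.}

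\bigskip\noindent
{\bf A3. Proof of Lemma \ref{lem:g2}.}
We record three facts.

(a) Let $\Phi_j$ be the $j$th term in the sum defining $F$. Every derivative of $\Phi_j$ in $(a,\psi)$ of positive order is bounded by $C(1+|a|)^C\min(\Phi_j,1-\Phi_j)$, and these minima sum to at most $mw(a)$. So the derivatives of ${\rm logit}\,F$ are bounded by $C(1+|a|)^C$. The normal hazard rate is increasing, which gives $\partial_a\,{\rm logit}\,F\ge c$. Consequently $F^{-1}(u;\psi)$ is $C$-Lipschitz in ${\rm logit}\,u$. Its derivatives in $({\rm logit}\,u,\psi)$ are bounded by $L$ when $\min(u,1-u)\ge1/(4m)$. Also, $w$ changes by a factor $1+o(1)$ when $(a,\psi)$ moves by $O(m^{-c})$ with $|a|\le2\log m$.

(b) For $|a|\le C\sqrt{\log m}$, the third part of Assumption \ref{as} gives $w(a)\gtrsim\exp\{-a^2/(2A+2\Db)\}$. In this range, the density of $z_i$ is therefore $\lesssim w(a)$. The density of $\theta_i$ and $\min\{\P(\theta_i\le a),\P(\theta_i>a)\}$ are $\lesssim w(a)^\kappa$.

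(c) Let $\cE$ be the event on which (\ref{Y}) holds, $|z_i|\le\log m$, and
\begin{equation}\label{bern}
|F_m(a)-F(a;\psi)|\le L\{\sqrt{w(a)/m}+1/m\}\quad\text{for all }a .
\end{equation}
Its complement has negligible probability, by Bernstein's inequality at the points $F^{-1}(l/m;\psi)$ and monotonicity. Put $s(a)=\{mw(a)\}^{-1/2}$ and fix $\delta>0$. If $mw(a)\ge m^\delta$, then Taylor's formula, (a) and Lemma \ref{lem:psi} give
\begin{equation}\label{step}
|\ah-a|\le Ls(a)\ \text{ on }\cE,\qquad |\E[(\ah-a)1_\cE]|\le Ls(a)^2 .
\end{equation}
Similarly, $|\zh_i-z_i|\le Ls(z_i)$ on $\cE$ if $mw(z_i)\ge m^\delta$.

We now prove that, with $\bar w=\max\{w(\eta),1/m\}$,
\begin{equation}\label{size}
|K_1(\eta)|\lesssim\bar w^\kappa,\qquad |K_2(\eta)|\lesssim\min(\bar w^\kappa,1/m).
\end{equation}
By A2, this implies the lemma. Since $a\le b$, the kernel $K_1$ is at most each of the four tail probabilities of $\theta_i$ at $a$ and $b$. So its bound follows from (b) and monotonicity.

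For $K_2$, let $[t]$ be the point of the interval $\{w\ge1/m\}$ nearest to $t$, and put $\ell=\log\log m$. Suppose $F(a;\psi)\le1/2$; the other case is symmetric. By (\ref{bern}), $F_m\vee m^{-1}$ and $F\vee m^{-1}$ agree within a factor $L$, and so do the corresponding upper tails. By (a), on $\cE$ we have $\ah\le[a]+C\ell$ and $\zh_i\ge[z_i]-C\ell\ge z_i\wedge0-C\ell$. Hence
$$
\Gamma(\ah,\zh_i;\psih)\le\Gamma(a',z_i\wedge0;\psi),\qquad a'=[a]+C\ell .
$$
As $\Gamma$ decreases in its second argument and $\P(z_i\le0)\ge c$, the right side has mean at most $C\P(\theta_i\le a')$. The shift by $C\ell$ changes the Gaussian bound in (b) by a factor $\exp(C\ell\sqrt{\log m})\lesssim1$. Thus
\begin{equation}\label{D1}
\E|\Delta(a)|\lesssim\{w(a)\vee m^{-1}\}^\kappa ,
\end{equation}
and $|K_2|\lesssim\bar w^\kappa$ because $|\Delta|\le1$.

By the Cauchy--Schwarz inequality, it remains to show that $\E[\Delta(a)^2]\lesssim m^{-1+\delta}$ for every small $\delta$. If $mw(a)<m^\delta$, use (\ref{D1}). The event $mw(z_i)<m^\delta$ has probability $\lesssim m^{-1+\delta}$ by (b). In the remaining case, let $\xi=O(\sqrt{\log m})$ be the argument of $\Phi$ in $\Gamma(a,z_i;\psi)$, and let $\phi=\Phi'$. On $\cE$, estimation changes $\xi$ by at most $L\{s(a)+s(z_i)\}\le1$. Hence
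$$
\Delta(a)^2\lesssim s(a)^2\phi(\xi)+s(z_i)^2 .
$$
Now $\E[\phi(\xi)]$ is $\sigma_i$ times the density of $\theta_i$ at $a$, and so is $\lesssim w(a)$. Also, $\E[s(z_i)^2;\,mw(z_i)\ge m^\delta]\lesssim1/m$ by (b). This proves (\ref{size}).

\bigskip\noindent
{\bf A4. Effect of one bootstrap step.}
Fix a small $\delta>0$ and put $\rho=m^{-2\delta}$. Fix $\eta_0=(a_0,b_0,\psi_0)$ with $w_0=w(\eta_0)\ge m^{-1+8\delta}$. For fixed $r\in(0,1]$, let
$$
U_r=\{\eta:|\eta-\eta_0|_\infty\le r\rho,\ a\le b\}.
$$
By (a), $w(\eta)\sim w_0$ on $U_1$. Call a bounded function \emph{tame} on $U_r$ if, for every $N$, it is within $O(m^{-N})$ on $U_r$ of a polynomial whose degree is bounded uniformly in $m$, $i$ and $\eta_0$. By Taylor's formula, a function whose $n$th derivatives are $O(Lm^{n\delta})$ for each $n$ is tame. Products of tame functions are tame. So are sums and integrals of uniformly tame functions with total absolute weight $O(m^C)$.

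Call a statistic \emph{elementary} if it is a linear combination, with constant coefficients of total size $O(m^C)$, of products of boundedly many indicators $1(z_j<z_l)$, $1(z_j\le a)$ and $1(z_j\le b)$. A polynomial of bounded degree in elementary statistics, with coefficients $O(m^C)$, is elementary. Elementary statistics are $O(m^C)$, so the complement of $\cE$ contributes negligibly to their means.

\medskip
\emph{Step 1: the mean of an elementary statistic is tame on $U_1$.}
Consider one product of indicators. Split it according to the order of the variables involved and their positions relative to the break points $a\le b$. The probability of each piece is a product of integrals of normal densities over simplices $\{t<u_1<\cdots<u_n<t'\}$, where $t$ and $t'$ are consecutive break points or $\pm\infty$. Substitute $u=t+(t'-t)u'$, or translate if one end is infinite. The domain of integration is then fixed, and differentiation shows that all derivatives in $\eta$ are bounded by $L$. The same argument allows polynomial weights, and further fixed break points in $[-\log m,\log m]$ outside the ranges of $a$ and $b$ on $U_1$.

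\medskip
\emph{Step 2: for every $N$ there is an elementary vector within $O(m^{-N})$ of $\etah$ on $\cE$, for all $\eta\in U_1$.}
Polynomial approximation of minimum contrast estimators is classical (Bhattacharya and Ghosh, 1978); we give the short argument. Let $S_d$ be the Taylor polynomial of degree $d$ of $\nabla S$ at $\psi_0$. Its coefficients are elementary. Define
$$
\psi_{n+1}=\psi_n-W(\psi_0)^{-1}S_d(\psi_n),\qquad n\ge0 .
$$
On $\cE$ we have $\psih-\psi_0=O(\rho)$ and $\nabla S(\psih)=0$. Within distance $O(\rho)$ of $\psi_0$, we also have $\nabla^2S=W(\psi_0)+O(\rho)$. Hence $|\psi_{n+1}-\psih|\le C\rho|\psi_n-\psih|+C\rho^{d+1}$, and the elementary vector $\psi_d$ is within $O(\rho^{d+1})$ of $\psih$.

Next, $\{F_m(a)-F(a_0;\psi_0)\}/w(a_0;\psi_0)$ is elementary and is $O(L\rho)$ on $\cE$. By (a), we may expand $\ah$ to any order in this quantity and in $\psih-\psi_0$. The same applies to $\widehat b$.

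\medskip
\emph{Step 3: $K_1$ and $K_2$ are tame on $U_1$.}
The formula for $K_1$ has bounded derivatives of every order. For $K_2$, divide $[-\log m,\log m]$ into $O(m)$ intervals $J$ of length $O(\rho)$, with endpoints outside the ranges of $a$ and $b$. Pick $t_J\in J$. It suffices to show that $\E[\Delta(a)\Delta(b);z_i\in J]$ is tame, uniformly in $J$.

Suppose first that $mw(t_J;\psi_0)\ge m^\delta$. The rank $R_i$ is elementary. On $\cE\cap\{z_i\in J\}$,
$$
R_i/(m+1)-F(t_J;\psi_0)=O(Lm^{-\delta/2})\,w(t_J;\psi_0).
$$
So $\zh_i$ is within $O(m^{-c})$ of $t_J$ and can be approximated as in Step 2. Expand $\Delta(a)\Delta(b)$ in $(\etah,\zh_i,\eta,z_i)$ about $(\eta_0,t_J,\eta_0,t_J)$. Up to $O(m^{-N})$, this gives a polynomial in $(\eta-\eta_0,z_i-t_J)$ with elementary coefficients, and Step 1 applies.

Suppose next that $mw(t_J;\psi_0)<m^\delta$. Then $J$ does not meet the ranges of $a$ and $b$. Hold $(R_i,z_i)$ fixed and expand only in $(\etah,\eta)$, which is possible by (a). The density of $z_i$ at a given point is tame. So it suffices to treat $\E[f(R_i)X\mid z_i=t]$ for $t\in J$, where $|f|\le1$ and $X$ is a product of boundedly many indicators.

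Write $R_i=1+R'+R''$, where $R'$ counts the $z_j<t$ occurring in $X$ and $R''$ counts the other $z_j<t$. By independence, the conditional mean is
$$
\sum_{n,l}f(1+n+l)\,\E[X1(R'=n)\mid z_i=t]\,\P(R''=l\mid z_i=t).
$$
The middle factor is tame by Step 1. The last factor is a multi-affine function of the $\Phi_j(t)$, whose partial derivatives of order $n'$ in these variables are bounded by $2^{n'}$. By (a), any derivative of $\Phi_j(t)$ in $\psi$ has absolute sum over $j$ at most $Lmw(t)\le Lm^\delta$. The derivatives of order $n'$ of the last factor in $\psi$ are therefore $O(Lm^{n'\delta})$, and it is tame too.

\medskip
\emph{Step 4: if $f$ is bounded everywhere and tame on $U_r$, then $Bf$ is tame on $U_{r/2}$ and, for every $N$,}
\begin{equation}\label{contract}
\sup_{U_{r/2}}|Bf|\le\frac{Lm^{4\delta}}{mw_0}\,\sup_{U_r}|f|+O(m^{-N}).
\end{equation}
Let $P$ be a polynomial within $O(m^{-N})$ of $f$ on $U_r$. The set $U_r$ is convex, has diameter $O(\rho)$, and contains a cube of side $r\rho$. By equivalence of norms on polynomials of bounded degree,
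\begin{equation}\label{markov}
\sup_{U_r}|\nabla^nP|\le C\rho^{-n}\sup_{U_r}|P| .
\end{equation}
For $\eta\in U_{r/2}$, (\ref{step}) gives $|\etah-\eta|\le L(mw_0)^{-1/2}=o(\rho)$ on $\cE$. So $\etah\in U_r$ there, and
$$
Bf(\eta)=\E[\{P(\etah)-P(\eta)\}1_\cE]+O(m^{-N}).
$$
Tameness follows from Steps 1 and 2. A second-order expansion of $P$ at $\eta$, with (\ref{step}), (\ref{markov}) and Lemma \ref{lem:psi}, gives (\ref{contract}).

\bigskip\noindent
{\bf A5. Proof of Theorem \ref{thm:up}.}
We show that, for fixed $n\ge0$ and uniformly in $a\le b$,
\begin{equation}\label{Bn}
|B^nK_1|\lesssim m^{-\min(n,\kappa)},\qquad |B^nK_2|\lesssim m^{-\min\{\kappa,\,1+n(1-1/\kappa)\}} .
\end{equation}
Replacing $\kappa$ by its value at a parameter within $O(m^{-c})$ of $\psi$ changes these bounds only by a factor $1+o(1)$.

Suppose $w(\eta)=m^{-x}\ge m^{-1+8\delta}$. Take $\eta_0=\eta$, start from (\ref{size}), and apply (\ref{contract}) $n$ times. This gives
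$$
|B^nK_1|\lesssim m^{4n\delta-\kappa x-n(1-x)},\qquad |B^nK_2|\lesssim m^{4n\delta-\max(\kappa x,1)-n(1-x)} .
$$
On $[0,1]$, the minimum of $\kappa x+n(1-x)$ is $\min(n,\kappa)$. The function $\max(\kappa x,1)+n(1-x)$ is piecewise linear, with values $1+n$, $1+n(1-1/\kappa)$ and $\kappa$ at $x=0$, $1/\kappa$ and $1$.

Suppose instead that $w(\eta)<m^{-1+8\delta}$. Since $F(\ah;\psih)=F_m(a)$, (\ref{bern}) gives $w(\etah)\le2\max\{w(\eta),m^{-1+8\delta}\}$ on $\cE$. After $l\le n$ steps, outside an event of negligible probability, we thus have $w\le2^lm^{-1+8\delta}$, and $\psi$ has moved by at most $Lm^{-1/2}$. By (\ref{size}), $|T^lK_1|+|T^lK_2|\lesssim m^{-\kappa(1-8\delta)}$. As $\delta$ is arbitrary, the two cases prove (\ref{Bn}).

Since $\min(k+1,\kappa)\ge\kappa_k$, the bias bound follows from (\ref{bias}), (\ref{Bn}) and the last sentence of A2.

For the moment bound, (\ref{Bn}) gives $|\bar K-K_1|+|K_2|\lesssim1/m$. On $\cE$ we also have $|K_1(\etah)-K_1(\eta)|\lesssim m^{-1/2}$. Indeed, if $w=w(\eta)\ge m^{-1+8\delta}$, then (\ref{size}), (\ref{markov}) and (\ref{step}) bound the difference by $m^{2\delta+o(1)}w^\kappa(mw)^{-1/2}$. Otherwise both terms are $\lesssim m^{-\kappa(1-8\delta)}$.

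Hence the $q$th moment norm of $\bar K(\etah)-K_1(\eta)-K_2(\eta)$ is $\lesssim m^{-1/2}$. By the argument for (\ref{far}), it is also at most $C(me^{-cr^2})^{1/q}$. Apply Minkowski's inequality to (\ref{rep}) and (\ref{rep2}), and integrate as in A2. This completes the proof.

\bigskip\noindent
{\bf A6. Proof of Theorem \ref{thm:low}.}
Let $\mathcal B$ be the supremum in the theorem. Truncating $\Mh$ at $\pm m^{C_0+2\kappa}$ changes its mean by at most $m^{-2\kappa}$. We work with the truncated estimator.

\medskip
\emph{Step 1: reduction to ranks and one count.}
We use Ramsey's theorem: for any finite coloring of the $m$-element subsets of the positive integers, there is an infinite set all of whose $m$-element subsets have the same color. Its use to obtain order invariance is borrowed from Moran et al.\ (1985). In this step $m$ is fixed.

Let $I_n=[1-2^{-2n},1-2^{-2n-1}]$. For a rank vector $R$, a number $\nu\in\{0,\ldots,m\}$ and integers $n_1<\cdots<n_m$, average $\Mh$ over the box in which $y_j$ ranges over $I_{n_{R_j}}+1(R_j>m-\nu)$. Color $\{n_1,\ldots,n_m\}$ by the list of these averages over all $(R,\nu)$, rounded to precision $m^{-2\kappa}$. We obtain an infinite set $\mathcal N$ on which each average is within $m^{-2\kappa}$ of a number $\chi(R,\nu)$, with $|\chi|\le m^{C_0+2\kappa}$.

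Given $b$ and a large integer $M$, consider the cells $[b+l/M,\,b+(l+1)/M-M^{-2}]$ for $-M^2\le l<M^2$. Map cell $l$ affinely and increasingly onto $I_{n(l)}+1(l\ge0)$, where the $n(l)\in\mathcal N$ increase with $l$ and exceed $M$. Extend this map to $H_M\in\cH$ with values in $(0,2)$. Then $H_M(t)\to1+1(t>b)$ for $t\ne b$ as $M\to\infty$.

The density of $(z_1,\ldots,z_m)$ is within $o(1)$ in $L^1$ of a function that is constant on each product of distinct cells and zero elsewhere. Put $\nu_b=\#\{j:z_j>b\}$. It follows that, under $H_M$, the mean of $\Mh$ is within $m^{-2\kappa}+o(1)$ of $\E[\chi(R,\nu_b)]$. By dominated convergence, $\MSE_i$ tends to $\E[\{\pi-1(\theta_i>b)\}^2]$, where
$$
\pi=\pi(R,\nu_b)=1-\Gamma\big(F^{-1}(1-\nu_b/m;\psih),\zh_i;\psih\big).
$$
With $f_0(b)=\P(\theta_i>b)$, we conclude that, for all $b$,
\begin{equation}\label{red}
\big|\E[\chi-\pi^2]-f_0(b)\big|\le\mathcal B+2m^{-2\kappa}+2\E[\pi1(\theta_i>b)] .
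\end{equation}

\medskip
\emph{Step 2: reduction to a fixed space of functions.}
Fix $\epsilon>0$ with $(1+\epsilon)^4<2$, and put $t=(1+\epsilon)\{2(A+\Db)\log m\}^{1/2}$. Then $\E[\nu_t]\le m^{-2\epsilon}$. So there is a fixed $n_0$ with $\P(\nu_t>n_0)\le\E[\nu_t]^{n_0+1}\le m^{-C_0-4\kappa}$.

Let $b\ge t$ and $\nu_t\le n_0$. Put $t'=F^{-1}(m/(m+1);\psih)$, so that $t'\ge c\sqrt{\log m}$. Then $\zh_i\le t'$, and $F^{-1}(1-\nu_b/m;\psih)\ge t'-C$ by fact (a), which holds on all of $\Psi$. Since $\gamma_i\le1-c$ on $\Psi$, we get $\pi\le m^{-c}$. Thus $f(b)=\E[\chi-\pi^2;\nu_t\le n_0]$ satisfies
\begin{equation}\label{red2}
|f(b)-f_0(b)|\le\mathcal B+Cm^{-2\kappa}+2m^{-c}f_0(b),\qquad b\ge t .
\end{equation}

Consider the functions $\P(b<Z_1<\cdots<Z_n)$, where the $Z_l$ are independent centered normal variables, each with variance $A+D$ for some $D$ in the given finite set. Let $V$ be the span of the products of such functions involving at most $n_0$ variables in total, including the empty product. The space $V$ is finite-dimensional and does not depend on $m$.

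We claim that $f\in V$ on $[t,\infty)$. Split the expectation according to the ordered list of the $z_j$ above $t$, and the position of $b$ in that list. By independence, each term is a constant times
$$
\P(t<Z_1<\cdots<Z_l\le b)\,\P(b<Z_{l+1}<\cdots<Z_n),\qquad n\le n_0 .
$$
The claim follows by induction on $l$, because the first factor equals
$$
\P(t<Z_1<\cdots<Z_l)-\sum_{j<l}\P(t<Z_1<\cdots<Z_j\le b)\,\P(b<Z_{j+1}<\cdots<Z_l).
$$

\medskip
\emph{Step 3: $f_0\notin V$.}
Put $\alpha_l=1/{\rm Var}(Z_l)$. The substitution $Z_l=(b^2+2s_l)^{1/2}$ gives
$$
\P(b<Z_1<\cdots<Z_n)=Ce^{-b^2\sum\alpha_l/2}\int_{0<s_1<\cdots<s_n}\prod_{l=1}^n\frac{e^{-\alpha_ls_l}}{(b^2+2s_l)^{1/2}}\,ds .
$$
For complex $b$ with ${\rm Re}\,b>0$, we have $|b^2+2s|\ge({\rm Re}\,b)^2$. Choose a basis $f_1,\ldots,f_d$ of $V$ among the spanning products. Then $f_l(b)=e^{-\lambda_lb^2/2}u_l(b)$, where $u_l$ is holomorphic on ${\rm Re}\,b>0$ and bounded by $C({\rm Re}\,b)^{-n}$, with $n$ the number of variables involved. The same holds for $f_0$, with $\lambda_0=1/A$ and $u_0(b)\sim c/b$ as $b\to+\infty$.

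We need the following fact. If $u\not\equiv0$ is holomorphic and of polynomial growth on ${\rm Re}\,b>1$, then
\begin{equation}\label{hol}
\max_{b\in[t,(1+\epsilon)t]}|u(b)|\ge e^{-Ct}\quad\text{for large }t .
\end{equation}
To see this, divide by a power of $b$ and a constant so that $|u|\le1$, and write the maximum as $e^{-M}$. Let $\Lambda(b)$ be the average of the Green function $\log|(b+x-2)/(b-x)|$ over $x\in[t,(1+\epsilon)t]$. Then $0\le\Lambda\le C_\epsilon$, and $\Lambda$ is harmonic off the segment and vanishes on ${\rm Re}\,b=1$. The maximum principle gives $\log|u|\le-M\Lambda/C_\epsilon$. At a fixed real point $b_1>1$ with $u(b_1)\ne0$, we have $\Lambda(b_1)\ge c/t$. Hence $M\le Ct$, which proves (\ref{hol}).

Suppose now that $f_0\in V$. Collecting equal exponents gives a finite relation $\sum_\lambda e^{-\lambda b^2/2}u^{[\lambda]}(b)=0$. Every $\alpha_l$ is less than $1/A$. So a basis function with exponent $1/A$ involves at least two variables, and has $u_l=O(b^{-2})$. Therefore $u^{[1/A]}\sim c/b$ is not identically zero. For the smallest $\lambda$ with $u^{[\lambda]}\not\equiv0$, the relation forces $u^{[\lambda]}(b)=O(e^{-cb^2})$ on the real axis. This contradicts (\ref{hol}).

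\medskip
\emph{Step 4: the distance from $f_0$ to $V$.}
By Cauchy's estimates, $f_l^{(n)}=e^{-\lambda_lb^2/2}u_{ln}$, with $u_{ln}$ holomorphic and of polynomial growth on ${\rm Re}\,b>1$. The analytic functions $f_0,\ldots,f_d$ are linearly independent, so their Wronskian is not identically zero. By (\ref{hol}), there is $b_*\in[t,(1+\epsilon)t]$ with $|\det(u_{ln}(b_*))_{0\le l,n\le d}|\ge e^{-Ct}$.

Write $f_0-f=\sum_{l=0}^dc_lf_l$ with $c_0=1$. Put $M=\max_l|c_l|e^{-\lambda_lb_*^2/2}$, so that $M\ge e^{-b_*^2/(2A)}$. By Cramer's rule, there is a constant $C_2$ such that some derivative of $f_0-f$ of order at most $d$ has modulus at least $e^{-C_2t}M$ at $b_*$.

Consider the interval $[b_*,b_*+\tau]$ with $\tau=e^{-2C_2t}$. On it, the Taylor polynomial of degree $d$ of $f_0-f$ at $b_*$ has maximum modulus at least $c\tau^de^{-C_2t}M$. The remainder is at most $t^C\tau^{d+1}M$, which is of smaller order. So $|f_0-f|\ge e^{-Ct}e^{-b_*^2/(2A)}$ at some point of the interval.

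At that point $f_0\le e^{-b_*^2/(2A)}$. Since $t=O(\sqrt{\log m})$, (\ref{red2}) gives
$$
\mathcal B\ge(e^{-Ct}-2m^{-c})e^{-b_*^2/(2A)}-Cm^{-2\kappa}\ge m^{-(1+\epsilon)^4\kappa-o(1)} .
$$
As $\epsilon$ is arbitrary, the theorem follows.

\bigskip\noindent
{\bf References}

\begingroup\small\parindent0pt\parskip3pt
Bhattacharya, R.N. and Ghosh, J.K. (1978). On the validity of the formal Edgeworth expansion. {\it Ann. Statist.}, 6, 434--451.

Butar, F.B. and Lahiri, P. (2003). On measures of uncertainty of empirical Bayes small-area estimators. {\it J. Statist. Plann. Inference}, 112, 63--76.

Cheng, S.C., Wei, L.J. and Ying, Z. (1995). Analysis of transformation models with censored data. {\it Biometrika}, 82, 835--845.

Cuzick, J. (1988). Rank regression. {\it Ann. Statist.}, 16, 1369--1389.

Fay, R.E. and Herriot, R.A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it J. Amer. Statist. Assoc.}, 74, 269--277.

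Hall, P. and Maiti, T. (2006). On parametric bootstrap methods for small area prediction. {\it J. R. Stat. Soc. B}, 68, 221--238.

Hall, P. and Martin, M.A. (1988). On bootstrap resampling and iteration. {\it Biometrika}, 75, 661--671.

Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.

Jiang, J. and Torabi, M. (2020). Sumca: simple, unified, Monte-Carlo-assisted approach to second-order unbiased mean-squared prediction error estimation. {\it J. R. Stat. Soc. B}, 82, 467--485.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. {\it IEEE Trans. Inform. Theory}, 66, 4392--4418.

Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. {\it Ann. Statist.}, 49, 2577--2610.

Kowal, D.R. and Wu, B. (2023). Monte Carlo inference for semiparametric Bayesian regression. arXiv:2306.05498.

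Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. {\it J. ACM}, 32, 938--949.

Prasad, N.G.N. and Rao, J.N.K. (1990). The estimation of the mean squared error of small-area estimators. {\it J. Amer. Statist. Assoc.}, 85, 163--171.

Rao, J.N.K. and Molina, I. (2015). {\it Small Area Estimation}, 2nd edition. Wiley.

Rao, J.N.K. and Rao, J.S. (2026). Inferential issues in model-based small area estimation: some history and selective recent advances. arXiv:2611.04281.

Rivest, L.-P., Verret, F. and Baillargeon, S. (2016). Unit level small area estimation with copulas. {\it Canad. J. Statist.}, 44, 397--415.

Rojas-Perilla, N., Pannier, S., Schmid, T. and Tzavidis, N. (2020). Data-driven transformations in small area estimation. {\it J. R. Stat. Soc. A}, 183, 121--148.

Slud, E.V. and Maiti, T. (2006). Mean-squared error estimation in transformed Fay-Herriot models. {\it J. R. Stat. Soc. B}, 68, 239--257.

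Sugasawa, S. and Kubokawa, T. (2017). Transforming response values in small area prediction. {\it Comput. Statist. Data Anal.}, 114, 47--60. arXiv:1509.03951.

Sugasawa, S. and Kubokawa, T. (2019). Adaptively transformed mixed-model prediction of general finite-population parameters. {\it Scand. J. Statist.}, 46, 1025--1046.

Yang, Z. (2006). A modified family of power transformations. {\it Econom. Lett.}, 92, 14--19.
\par\endgroup

\end{document}
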